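# Necessary and Sufficient Conditions on the Signed Parameters of Generalized Proximal Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang's generalized proximal point algorithm allows relaxation parameters of either sign, but its perturbation terms have been controlled only through their absolute values. We determine how much cancellation among these terms the algorithm can use. We give exact criteria for boundedness of the iterates, for the equivalence of boundedness with solvability, and for weak convergence. In particular, in $\mathbb R^d$ with $d\ge2$, the proximal point algorithm converges for all solvable maximally monotone inclusions and all Brézis–Lions stepsizes if and only if its errors have the form $a_k+s_{k+1}-s_k$ with $\sum\|a_k\|<\infty$ and $\sum\|s_k\|^2<\infty$. This condition is sufficient in every Hilbert space. In infinite dimensions it is necessary for errors of finite rank, even if only stepsizes tending to infinity are allowed.

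## 1 Introduction

In all that follows,
$$\boxed{\mathcal H\neq\{0\}\text{ is a real Hilbert space and }A:\mathcal H\to2^{\mathcal H}\text{ is maximally monotone.}}$$

Rockafellar [12] proved that the iteration $x_{k+1}=J_{c_kA}x_k+e_k$ converges weakly to a zero of $A$, if there is one, when $\inf c_k>0$ and $\sum\|e_k\|<\infty$. Brézis and Lions [3] weakened the first condition to $\sum c_k^2=\infty$. Ouyang [11] collected the later relaxed and anchored variants in the scheme
$$\boxed{x_{k+1}=\alpha_ku+\beta_kx_k+\gamma_kJ_{c_kA}x_k+\delta_ke_k,}\tag{1.1}$$
where $u,x_0,e_k\in\mathcal H$, $c_k>0$, and $\alpha_k,\beta_k,\gamma_k,\delta_k\in\mathbb R$.

We assume throughout that $\gamma_k\ne0$ and $\gamma_k(2\beta_k+\gamma_k)\ge0$. Equivalently,
$$\sigma_k:=\beta_k+\gamma_k\neq0\quad\text{and}\quad\lambda_k:=\gamma_k/\sigma_k\in\left]0,2\right].$$
Introduce the *forcing* $g_k:=\alpha_ku+\delta_ke_k$, the *defect* $\phi_k:=1-\sigma_k$, and the products $\Pi_n:=\prod_{k<n}\sigma_k$. Then (1.1) reads
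$$x_{k+1}=\sigma_kT_kx_k+g_k,\qquad T_k:=(1-\lambda_k)\operatorname{Id}+\lambda_kJ_{c_kA}.\tag{1.2}$$
Some results also use the usual condition
$$(\exists\varepsilon\in\left]0,1\right])(\forall k\in\mathbb N)\quad\varepsilon\le\lambda_k\le2-\varepsilon.\tag{U}$$

Earlier work treats the forcing and the defect in the following ways.

1. Weak convergence is obtained from summable norms [3, 6, 12], including in the recent stochastic theory [5]. The closest result, [11, Theorem 4.1], assumes that $\sum|\alpha_k|$, $\sum|\phi_k|$ and $\sum\|\delta_ke_k\|$ are finite.
2. Anchored schemes also admit errors whose norms are small relative to the anchoring coefficient [2, 11, 15].
3. Errors that are merely bounded lead to approximate solutions [9, 16].
4. Cancellation is used in stochastic approximation [8], where necessary and sufficient noise conditions are known [14]. Those conditions concern explicit schemes with vanishing steps and an attracting root.

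*Our aim is to determine exactly which forcings and defects can replace the absolutely summable ones.* As in the classical theorems, we look for conditions that work for all operators and all admissible stepsizes.

Let $\mathcal E$ be the class of real or $\mathcal H$-valued sequences of the form
$$a_k+s_{k+1}-s_k,\qquad\text{with }\textstyle\sum\|a_k\|<\infty\text{ and }\sum\|s_k\|^2<\infty.\tag{1.3}$$
Our answers are as follows.

**R1:** Theorem 3.4 characterizes the parameters for which $\operatorname{zer}A\ne\varnothing$ implies boundedness of the iterates. Under (U), Theorem 3.5 decides when the converse holds as well.

**R2:** Under (U), and outside the anchored regime $\Pi_n\to0$, weak convergence is guaranteed exactly when $\phi\in\mathcal E$ and $g\in\mathcal E$ (Theorem 4.1).

**R3:** In the anchored regime, Theorem 4.4 characterizes the errors that have no asymptotic effect.

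The necessity statements in Theorems 3.4, 4.1 and 4.4 assume that $g$ has *finite rank*, meaning that its terms lie in one finite-dimensional subspace. This is automatic if $e_k\equiv0$ or $\dim\mathcal H<\infty$. Sufficiency needs no such assumption.

Section 2 contains the tools, Section 3 treats boundedness, and Section 4 treats convergence. Remarks 3.6, 4.3 and 4.6 compare the results with earlier ones and describe their limits.

Our notation follows [1]. In particular, $\mathbb N=\{0,1,\dots\}$, $J_{cA}=(\operatorname{Id}+cA)^{-1}$ and $\operatorname{zer}A=A^{-1}(0)$. We regard $\mathbb C$ as a real Hilbert space. We call a family $\mathcal C$ of stepsize sequences *rich* in either of two cases:

- $\dim\mathcal H\ge2$ and $\mathcal C$ contains every sequence in $]0,1]$ with $\sum c_k^2=\infty$;
- $\dim\mathcal H=\infty$ and $\mathcal C$ contains every positive sequence with $c_k\to\infty$.

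Thus the Brézis–Lions family is rich in every dimension at least two, and Rockafellar's family is rich in infinite dimensions.

## 2 Preliminaries

### Two classes of sequences

Let $\mathcal D$ be the class of bounded sequences $w$ with $\sum\|w_{k+1}-w_k\|^2<\infty$. For $n\ge1$, set
$$D_n:=\Big\{w\in\mathcal H^n:\ \max_{0\le k<n}\|w_k\|\le1,\ \sum_{0<k<n}\|w_k-w_{k-1}\|^2\le1\Big\}.$$
We use summation by parts in the form
$$\sum_{k<n}\langle w_k,s_{k+1}-s_k\rangle=\langle w_{n-1},s_n\rangle-\langle w_0,s_0\rangle-\sum_{0<k<n}\langle w_k-w_{k-1},s_k\rangle.\tag{2.1}$$

**Lemma 2.1.**

(i) If $g\in\mathcal E$, then $\sum\|g_k\|^2<\infty$ and $\sum g_k$ converges.

(ii) If $g\in\mathcal E$, $w\in\mathcal D$, and one of the two is real, then $(w_kg_k)\in\mathcal E$.

(iii) $g\in\mathcal E$ if and only if $C:=\sup_n\sup_{w\in D_n}\sum_{k<n}\langle w_k,g_k\rangle<\infty$.

*Proof.* (i): This is immediate from (1.3).

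(ii): Write
$$w_kg_k=\big[w_ka_k-(w_{k+1}-w_k)s_{k+1}\big]+w_{k+1}s_{k+1}-w_ks_k.$$
The bracket is absolutely summable by the Cauchy–Schwarz inequality, and $(w_ks_k)$ is square summable.

(iii): If $g\in\mathcal E$, then (2.1) gives $C\le\sum\|a_k\|+3(\sum\|s_k\|^2)^{1/2}$.

Conversely, let $C<\infty$. Consider the vectors $(a_k+s_{k+1}-s_k)_{k<n}$ with $\sum\|a_k\|\le C$, $\sum\|s_k\|^2\le C^2$ and $s_0=s_n=0$. They form a weakly compact convex subset of $\mathcal H^n$. By (2.1), its support function at $w$ is
$$C\max_k\|w_k\|+C\Big(\sum_{0<k<n}\|w_k-w_{k-1}\|^2\Big)^{1/2},$$
which is at least $\sum_{k<n}\langle w_k,g_k\rangle$. By separation, the set contains $(g_k)_{k<n}$.

Choose such a decomposition for each $n$, and pass to a diagonal subsequence along which every coordinate converges weakly. The limits give a decomposition of $g$, and they obey the same bounds by weak lower semicontinuity. ∎

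### Test sequences

**Definition 2.2.** For $m<n$, let $W_{m,n}$ be the set of *test sequences* $(w_k)_{m\le k<n}$ in $\mathcal H$, defined by
$$\|w_k\|\le1,\qquad\|w_k-w_{k-1}\|\le\lambda_k\ \ (m<k<n),\qquad\sum_{m<k<n}\frac{2-\lambda_k}{\lambda_k}\|w_k-w_{k-1}\|^2\le1.$$
For a sequence $g$ in $\mathcal H$, set
$$N_{m,n}(g):=\sup_{w\in W_{m,n}}\sum_{k=m}^{n-1}\frac{\Pi_n}{\Pi_{k+1}}\langle w_k,g_k\rangle,\qquad N_n:=N_{0,n},\qquad G_m(g):=\sum_{k<m}\frac{\|g_k\|}{|\Pi_{k+1}|}.$$
The same definitions apply in $\mathbb R$ and $\mathbb C$. They involve neither $A$ nor the stepsizes.

**Lemma 2.3.**

(i) $N_n$ is a seminorm. It does not increase under orthogonal projection onto a closed subspace, and it may be computed in any closed subspace containing all $g_k$. In particular, $N_n(hv)=\|v\|N_n(h)$ for a real sequence $h$ and $v\in\mathcal H$.

(ii) $N_n(g)\le N_{m,n}(g)+|\Pi_n|G_m(g)$ for $m<n$.

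(iii) Under (U), $\varepsilon D_n\subseteq W_{0,n}\subseteq\varepsilon^{-1}D_n$.

*Proof.* Negatives, orthogonal projections and restrictions of test sequences are test sequences. This gives (i) and (ii). For (iii), use $\lambda_k\ge\varepsilon$ and $\varepsilon^2\le(2-\lambda_k)/\lambda_k\le\varepsilon^{-2}$. ∎

### Averages of rotations

A test sequence may move in any direction, whereas positive stepsizes turn a plane rotation in only one sense. The next lemma overcomes this by averaging. It uses the mean value property of Möbius maps, which also underlies Harris's proof [7] of the Russo–Dye theorem.

**Lemma 2.4.** Let $z_m,\dots,z_{n-1}\in\mathbb C$ with $|z_k|\le1/2$. There are continuous functions $\theta_k:[0,2\pi]\to\mathbb R$ such that
$$\frac1{2\pi}\int_0^{2\pi}e^{i\theta_k(t)}\,dt=z_k\quad(m\le k<n)$$
and
$$0\le\theta_k(t)-\theta_{k-1}(t)\le40|z_k-z_{k-1}|\quad(m<k<n).$$

*Proof.* For $\tau\in\mathbb R$ and $|z|\le1/2$, put $\Theta(\tau,z):=\tau+2\operatorname{Im}\operatorname{Log}(1+ze^{-i\tau})$. Then
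$$e^{i\Theta(\tau,z)}=\frac{e^{i\tau}+z}{1+\bar ze^{i\tau}},\qquad\partial_\tau\Theta(\tau,z)=\frac{1-|z|^2}{|e^{i\tau}+z|^2}\in\left[\tfrac13,3\right].$$
Since $|1+ze^{-i\tau}|\ge1/2$, the function $\Theta(\tau,\cdot)$ is $4$-Lipschitz. The map $\zeta\mapsto(\zeta+z)/(1+\bar z\zeta)$ is holomorphic near the closed unit disc, so the mean of $e^{i\Theta(\cdot,z)}$ over a period is $z$.

Set $\tau_m:=0$, $\tau_k:=\tau_{k-1}+12|z_k-z_{k-1}|$ and $\theta_k(t):=\Theta(t+\tau_k,z_k)$. From $k-1$ to $k$, the change in the first argument adds between $4$ and $36$ times $|z_k-z_{k-1}|$. The change in the second contributes at most $4|z_k-z_{k-1}|$ in absolute value. ∎

### Maximally monotone operators

**Fact 2.5.**

(i) [1, Chapters 20 and 23] For $c>0$, the map $J_{cA}$ is firmly nonexpansive, $2J_{cA}-\operatorname{Id}$ is nonexpansive, and $\operatorname{Fix}J_{cA}=\operatorname{zer}A$ is closed. The graph of $A$ is sequentially closed in $\mathcal H^{\rm weak}\times\mathcal H^{\rm strong}$.

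(ii) ([12]; see [11, Proposition 2.14].) Suppose that $\operatorname{dom}A$ meets the open ball $B(0;r)$. Then $\tilde A:=A+\partial\iota_{B[0;r]}$ is maximally monotone, has a zero, and agrees with $A$ on $B(0;r)$. Moreover, $J_{c\tilde A}x=J_{cA}x$ whenever $\|J_{cA}x\|<r$.

(iii) ([3]; see [4, Section 5].) If $\operatorname{zer}A\ne\varnothing$, $c_k>0$ and $\sum c_k^2=\infty$, then every sequence with $q_{k+1}=J_{c_kA}q_k$ converges weakly to a zero of $A$.

## 3 Generalized proximal point algorithms

### Upper and lower estimates

The next two propositions show that, in the plane, $N_n(g)$ is the worst possible effect of the forcing on $x_n$, up to an absolute constant.

**Proposition 3.1.** Let $(x_k)$ and $(x_k')$ obey (1.2) with the same $\sigma_k$ and $T_k$, and with forcings $g$ and $g'$. Then
$$\|x_n-x_n'\|\le|\Pi_n|\,\|x_0-x_0'\|+N_n(g-g').$$
In particular, for $p\in\operatorname{zer}A$,
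$$\|x_n-p\|\le|\Pi_n|\,\|x_0-p\|+N_n(g-\phi p).\tag{3.1}$$

*Proof.* Put $d_k:=x_k-x_k'$ and $R_k:=2J_{c_kA}-\operatorname{Id}$. Since $R_k$ is nonexpansive, there is a linear map $Q_k$ of rank at most one with $\|Q_k\|\le1$ and $Q_kd_k=R_kx_k-R_kx_k'$. With $L_k:=(1-\lambda_k/2)\operatorname{Id}+(\lambda_k/2)Q_k$, we have
$$d_{k+1}=\sigma_kL_kd_k+g_k-g_k'.$$

Take a unit vector $w_{n-1}$ and define $w_{k-1}:=L_k^*w_k$ for $k=n-1,\dots,0$. Then $w_k-w_{k-1}=(\lambda_k/2)(w_k-Q_k^*w_k)$. The identity for the squared norm of a convex combination gives
$$\|w_{k-1}\|^2\le\|w_k\|^2-\frac{2-\lambda_k}{\lambda_k}\|w_k-w_{k-1}\|^2.$$
Hence $(w_k)_{0\le k<n}\in W_{0,n}$ and $\|w_{-1}\|\le1$. Moreover,
$$\frac{\langle w_k,d_{k+1}\rangle}{\Pi_{k+1}}=\frac{\langle w_{k-1},d_k\rangle}{\Pi_k}+\frac{\langle w_k,g_k-g_k'\rangle}{\Pi_{k+1}}.$$
Sum over $k<n$, multiply by $\Pi_n$, and maximize over $w_{n-1}$.

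For (3.1), note that the constant sequence $p$ obeys (1.2) with forcing $\phi p$. ∎

**Proposition 3.2.** Let $\mathcal H=\mathbb C$, $Ax=ix$, $x_0=0$ and $m<n$. Put $\kappa:=10^{-6}$. There are $c_{m+1},\dots,c_{n-1}\in\left]0,1\right]$ such that, for all positive $c_0,\dots,c_m$,
$$|x_n|\ge\kappa N_n(g)-2|\Pi_n|G_m(g).\tag{3.2}$$

*Proof.* The map $T_k$ is multiplication by $\mu_k(c_k)$, where
$$\mu_k(c)=\frac{1+(1-\lambda_k)c^2-i\lambda_kc}{1+c^2},\qquad|\mu_k(c)|^2=1-\frac{\lambda_k(2-\lambda_k)c^2}{1+c^2}.$$
Thus, with $b_k:=\Pi_ng_k/\Pi_{k+1}$,
$$x_n=\sum_{k<n}b_k\prod_{j=k+1}^{n-1}\mu_j(c_j).$$
The terms with $k<m$ contribute at most $|\Pi_n|G_m(g)$ in modulus. The sum $S$ of the other terms depends only on $c_{m+1},\dots,c_{n-1}$. By Lemma 2.3(ii), it suffices to achieve $|S|\ge\kappa N$, where $N:=N_{m,n}(g)$. We may assume $N>0$. Sums below run over $m\le k<n$.

*Step 1: choice of angles.* The set $W_{m,n}$ is compact, and invariant under conjugation and under multiplication by unimodular constants. Hence
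$$N=\max_{w\in W_{m,n}}\Big|\sum w_kb_k\Big|.\tag{3.3}$$
Let $w$ be a maximizer, and put $d_k:=|w_k-w_{k-1}|\le\lambda_k$ and $\eta:=10^{-5}$. Apply Lemma 2.4 to $z_k=\eta w_k$. The mean of $\sum e^{i\theta_k(t)}b_k$ has modulus $\eta N$. So for some $t$, the numbers $\theta_k:=\theta_k(t)$ satisfy
$$\Big|\sum e^{i\theta_k}b_k\Big|\ge\eta N,\qquad0\le\vartheta_k:=\theta_k-\theta_{k-1}\le40\eta d_k\le\lambda_k/2.$$

*Step 2: choice of stepsizes.* For $c\in[0,1]$, the angle $-\arg\mu_k(c)$ lies in $[0,\pi/2]$, is continuous in $c$, and vanishes at $c=0$. It is at least $|\operatorname{Im}\mu_k(c)|\ge\lambda_kc/2$. So for $m<k<n$ there is $c_k\in[0,2\vartheta_k/\lambda_k]\subseteq[0,1]$ with $\mu_k(c_k)=r_ke^{-i\vartheta_k}$ and $0<r_k\le1$. For this choice,
$$1-r_k\le\lambda_k(2-\lambda_k)c_k^2\le6400\,\eta^2\,\frac{2-\lambda_k}{\lambda_k}d_k^2\le12800\,\eta^2d_k.\tag{3.4}$$

*Step 3: the damping is of second order.* Put $\rho_k:=\prod_{j=k+1}^{n-1}r_j$ and $v_k:=(1-\rho_k)e^{i\theta_k}$. Then
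$$|S|=\Big|\sum(e^{i\theta_k}-v_k)b_k\Big|.$$
Since $w$ is a test sequence, (3.4) gives
$$|v_k|\le\sum_{m<j<n}(1-r_j)\le6400\,\eta^2$$
and
$$|v_k-v_{k-1}|\le(1-r_k)+(1-\rho_k)\vartheta_k\le13000\,\eta^2d_k.$$
Therefore $v/(13000\eta^2)\in W_{m,n}$. By (3.3),
$$|S|\ge(\eta-13000\eta^2)N>\kappa N.$$
By continuity, the strict inequality survives when any vanishing $c_k$ are replaced by small positive numbers. ∎

### Boundedness

We now join these finite pieces into a single iteration for a single operator.

**Proposition 3.3.** Let $\mathcal C$ be rich and let $g$ have finite rank. Suppose that $\sup|\Pi_n|<\infty$ and $\sup N_n(g)=\infty$. Then there are a bounded skew linear operator $A$ and stepsizes in $\mathcal C$ for which the iteration started at $0$ is unbounded.

*Proof.* Let $E$ be the span of the $g_k$. Expand $g$ in an orthonormal basis of $E$. By Lemma 2.3(i), some basis vector $v$ gives a real sequence $h_k:=\langle g_k,v\rangle$ with $\sup N_n(h)=\infty$. Choose $0=n_0<n_1<\cdots$ such that
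$$\kappa N_{n_j}(h)-2|\Pi_{n_j}|G_{n_{j-1}}(g)\ge2^j\qquad(j\ge1).\tag{3.5}$$

*Case 1: $\mathcal C$ contains all sequences in $]0,1]$ with $\sum c_k^2=\infty$.* Identify a plane $K\ni v$ with $\mathbb C$. Let $A$ be multiplication by $i$ on $K$ and zero on $K^\perp$. The $K$-component of $(x_k)$ is the planar iteration with forcing $P_Kg$. We have $N_n(P_Kg)\ge N_n(h)$ and $G_m(P_Kg)\le G_m(g)$.

For each $j\ge1$, set $c_{n_{j-1}}:=1$ and take $c_k$, for $n_{j-1}<k<n_j$, from Proposition 3.2. Then $\sum c_k^2=\infty$ and $\|x_{n_j}\|\ge2^j$.

*Case 2: $\dim\mathcal H=\infty$ and $\mathcal C$ contains all sequences tending to infinity.* Let $K:=\mathbb Rv\oplus K'$, where $K'\subseteq E^\perp$ is a closed, separable, infinite-dimensional subspace. Then $P_Kg_k=h_kv$. Identify $K$ isometrically with $\ell^2(\mathbb C)$ in such a way that $v=(2^{-j/2})_{j\ge1}$.

For each $j\ge1$, set $\tilde c_{n_{j-1}}:=1$ and take $\tilde c_k$, for $n_{j-1}<k<n_j$, from Proposition 3.2 applied to $h$. Put
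$$\omega_j:=\frac1j\min_{n_{j-1}\le k<n_j}\tilde c_k,\qquad c_k:=\tilde c_k/\omega_j\ge j\quad(n_{j-1}\le k<n_j).$$
Let $A$ multiply the $j$th coordinate of $K$ by $i\omega_j$ and vanish on $K^\perp$. Then $A$ is skew, $\|A\|\le1$, and $c_k\to\infty$.

The $j$th coordinate of $(x_k)$ is $2^{-j/2}$ times the planar iteration with forcing $h$ and stepsizes $\omega_jc_k$. These stepsizes equal $\tilde c_k$ on the $j$th block. Hence (3.2) and (3.5) give $\|x_{n_j}\|\ge2^{j/2}$. ∎

**Theorem 3.4.** Consider the condition
$$\sup_{n\ge1}\big(|\Pi_n|+N_n(\phi)+N_n(g)\big)<\infty.\tag{B}$$

(i) If (B) holds, then $(x_k)$ is bounded for every $A$ with a zero, every $x_0$, and all positive stepsizes.

(ii) Let $g$ have finite rank and let $\mathcal C$ be rich. If $(x_k)$ is bounded for every $A$ with a zero, every $x_0$, and all stepsizes in $\mathcal C$, then (B) holds.

*Proof.* (i): This follows from (3.1) and Lemma 2.3(i).

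(ii): For $A=0$, two trajectories differ by $\Pi_n(x_0-x_0')$. So $(\Pi_n)$ is bounded.

Fix $p\in\mathcal H$, and let $A$ be bounded, skew and linear. If $(x_k)$ is the iteration for $A(\cdot-p)$ started at $p$, then $(x_k-p)$ is the iteration for $A$ started at $0$ with forcing $g-\phi p$. This forcing has finite rank, so Proposition 3.3 gives $\sup N_n(g-\phi p)<\infty$. Taking $p=0$ and then $\|p\|=1$ yields (B). ∎

### Boundedness as a test for solvability

**Theorem 3.5.** Suppose that (U) and (B) hold. The following are equivalent.

(a) For every $A$, every $x_0$, and all stepsizes with $\inf c_k>0$, the sequence $(x_k)$ is bounded if and only if $\operatorname{zer}A\ne\varnothing$.

(b) $\displaystyle\sup_n\sum_{k<n}|\Pi_n/\Pi_k|=\infty$.

*Proof.* Suppose that (b) fails. Take $c_k\equiv1$ and a constant operator $A\equiv v\ne0$. Its iterates differ from those of the zero operator by $-v\sum_{k<n}\lambda_k\Pi_n/\Pi_k$. They are therefore bounded by Theorem 3.4(i), and (a) fails.

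Now suppose that (b) holds, that $\inf c_k>0$, and that $(x_k)$ is bounded. By Theorem 3.4(i), we only have to find a zero of $A$.

*Step 1: long blocks with little perturbation.* We have
$$\sum_{j=k}^{n-1}\frac{\Pi_n}{\Pi_{j+1}}\phi_j=1-\frac{\Pi_n}{\Pi_k}.$$
The indicator of $\{k,\dots,n-1\}$ lies in $D_n$, so Lemma 2.3(iii) and (B) give $M:=\sup_{k\le n}|\Pi_n/\Pi_k|<\infty$. The set $D_n$ also contains all sequences of $\ell^2$-norm at most $1/2$. Hence
$$\sup_n\sum_{k<n}|\Pi_n/\Pi_{k+1}|^2\big(\phi_k^2+\|g_k\|^2\big)<\infty.\tag{3.6}$$

For each $L\ge1$ there is an $m$ with $|\Pi_{m+L}/\Pi_m|>1/2$. Otherwise $|\Pi_n/\Pi_k|\le M2^{-\lfloor(n-k)/L\rfloor}$ for all $k\le n$, contrary to (b). Put $n:=m+L$ and $I_L:=\{m,\dots,n-1\}$. Then $|\Pi_n/\Pi_k|\ge1/(2M)$ for $m\le k\le n$. Together with (3.6), this gives
$$\min_{k\in I_L}|\sigma_k|\ge\frac1{2M^2},\qquad\sum_{k\in I_L}\big(\phi_k^2+\|g_k\|^2\big)=O(1).\tag{3.7}$$
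Here and below, the implied constants do not depend on $L$.

*Step 2: small residuals.* By (3.7) and (U), the vectors $T_kx_k=(x_{k+1}-g_k)/\sigma_k$ and $y_k:=J_{c_kA}x_k$ are bounded on $\bigcup_LI_L$. Apply Fact 2.5(ii) with $r$ exceeding the bound on $\|y_k\|$, and let $p\in\operatorname{zer}\tilde A$. Firm nonexpansiveness of $J_{c_k\tilde A}$ and $\lambda_k(2-\lambda_k)\ge\varepsilon$ give
$$\|T_kx_k-p\|^2\le\|x_k-p\|^2-\varepsilon\|x_k-y_k\|^2\qquad(k\in I_L).$$

Since $x_{k+1}-T_kx_k=g_k-\phi_kT_kx_k$, (3.7) yields $\sum_{k\in I_L}\|x_{k+1}-T_kx_k\|=O(\sqrt L)$. Summing the preceding inequality therefore gives $\sum_{k\in I_L}\|x_k-y_k\|^2=O(\sqrt L)$. So there are indices $k_L\in I_L$ with $x_{k_L}-y_{k_L}\to0$.

Finally, $(x_k-y_k)/c_k\in Ay_k$. By Fact 2.5(i), any weak cluster point of the bounded sequence $(y_{k_L})$ is a zero of $A$. ∎

**Remark 3.6.**

1. Propositions 3.3 and 3.4 of [11] give five sufficient conditions for boundedness. Within our range of $\beta_k$ and $\gamma_k$, Theorem 3.4 gives the exact condition for forcings of finite rank. It allows $|\sigma_k|>1$ infinitely often, so the individual steps need not be nonexpansive.
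2. Suppose that (U) holds, $0<\sigma_k\le1$, and $\sum\|g_k-\phi_ku\|<\infty$. Then (B) holds, because $N_n(\phi)\le1$. Condition (b) holds as soon as $\sum\phi_k\le1/2$ on arbitrarily long blocks. In this setting, the hypotheses in [11, Theorem 3.12] that $\alpha_k\to0$ and that the stepsizes grow or vary slowly can be dropped.
3. If $\lambda_k\equiv2$, then $N_n(g)=\sum_{k<n}|\Pi_n/\Pi_{k+1}|\,\|g_k\|$. Thus cancellation gives no benefit at the reflected endpoint.

## 4 Convergence of generalized proximal point algorithms

### Weak convergence

**Theorem 4.1.** Suppose that (U) holds, and consider the condition
$$(1-\beta_k-\gamma_k)_{k\in\mathbb N}\in\mathcal E\quad\text{and}\quad(\alpha_ku+\delta_ke_k)_{k\in\mathbb N}\in\mathcal E.\tag{W}$$

(i) Suppose that (W) holds and $\sum c_k^2=\infty$. Then $(x_k)$ is bounded if and only if $\operatorname{zer}A\ne\varnothing$, and in that case it converges weakly to a zero of $A$.

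(ii) Suppose that $\Pi_n\not\to0$, that $g$ has finite rank, and that $\mathcal C$ is rich. If $(x_k)$ converges weakly for every $A$ with a zero, every $x_0$, and all stepsizes in $\mathcal C$, then (W) holds.

The proof of (i) uses three known devices. Subtracting accumulated noise from the iterate is standard in stochastic approximation [8, 14]. The one-step estimate in Step 3 is of the hybrid extragradient type [13]. Comparison with restarted exact orbits follows [3, 10].

*Proof.* (i): By Lemma 2.1(i), both $\sum\phi_k$ and $\sum\phi_k^2$ converge. Hence $\sigma_k\to1$ and $\Pi_n$ has a nonzero limit. Since $1/\Pi_{k+1}-1/\Pi_k=\phi_k/\Pi_{k+1}$, we have $(1/\Pi_{k+1})\in\mathcal D$. Put $y_k:=J_{c_kA}x_k$ and $f_k:=x_k-y_k$, so that
$$x_{k+1}=x_k-\gamma_kf_k+(g_k-\phi_kx_k).\tag{4.1}$$
In Steps 1–3, let $p\in\operatorname{zer}A$.

*Step 1: the residuals are square summable.* By Lemma 2.1(ii), we can write
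$$(g_k-\phi_kp)/\Pi_{k+1}=a_k+s_{k+1}-s_k$$
as in (1.3). Lemmas 2.1(iii) and 2.3(iii), together with (3.1), show that $(x_k)$ is bounded.

Put $F_k:=f_k/\Pi_k$ and $Z_k:=(x_k-p)/\Pi_k-s_k$. Then $(Z_k)$ is bounded and $Z_{k+1}-a_k=Z_k-\lambda_kF_k$. Monotonicity gives $\langle y_k-p,f_k\rangle\ge0$, that is, $\langle Z_k+s_k,F_k\rangle\ge\|F_k\|^2$. Consequently,
$$\begin{aligned}\|Z_{k+1}-a_k\|^2&\le\|Z_k\|^2+2\lambda_k\langle s_k,F_k\rangle-\lambda_k(2-\lambda_k)\|F_k\|^2\\&\le\|Z_k\|^2+\frac8\varepsilon\|s_k\|^2-\frac\varepsilon2\|F_k\|^2.\end{aligned}$$
The left side is at least $\|Z_{k+1}\|^2-2\|a_k\|\|Z_{k+1}\|$. Summing over $k$ gives $\sum\|f_k\|^2<\infty$.

*Step 2: the defect becomes a forcing.* By (4.1) and Step 1, $(x_k)\in\mathcal D$. Lemma 2.1(ii) then gives a decomposition
$$g_k-\phi_kx_k=a_k'+s_{k+1}'-s_k'$$
as in (1.3). Put $z_k:=x_k-s_k'$ and $z_k^+:=z_k-\gamma_kf_k$. Then $z_{k+1}=z_k^++a_k'$, and the sequence
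$$b_k:=y_k-z_k^+=s_k'+(\gamma_k-1)f_k$$
is square summable.

*Step 3: comparison with exact orbits.* Let $m$ be so large that $\gamma_k\ge\varepsilon/2$ for $k\ge m$. Set $q_m:=z_m$ and $q_{k+1}:=J_{\gamma_kc_kA}q_k$ for $k\ge m$. By Fact 2.5(iii), $(q_k)$ converges weakly to some $p_m\in\operatorname{zer}A$.

Fix $k\ge m$, and write $d:=z_k-q_k$ and $d^+:=z_k^+-q_{k+1}$. We have $z_k-z_k^+\in\gamma_kc_kAy_k$ and $q_k-q_{k+1}\in\gamma_kc_kAq_{k+1}$. Monotonicity gives $\langle d^++b_k,d-d^+\rangle\ge0$. Hence
$$\|d\|^2\ge\|d^+\|^2-2\langle b_k,d-d^+\rangle+\|d-d^+\|^2\ge\|d^+\|^2-\|b_k\|^2,$$
and so
$$\|z_{k+1}-q_{k+1}\|\le\big(\|z_k-q_k\|^2+\|b_k\|^2\big)^{1/2}+\|a_k'\|.$$
By induction and the triangle inequality in $\mathbb R^2$, for $n\ge m$,
$$\|z_n-q_n\|\le\sum_{k=m}^{n-1}\|a_k'\|+\Big(\sum_{k=m}^{n-1}\|b_k\|^2\Big)^{1/2}.$$

Let $\epsilon_m$ be the limit of the right side as $n\to\infty$. Then $\epsilon_m\to0$. Since $x_n-z_n\to0$, every weak cluster point of $(x_n)$ lies within $\epsilon_m$ of $p_m$, for all large $m$. So the bounded sequence $(x_n)$ has exactly one weak cluster point, and it lies in the closed set $\operatorname{zer}A$.

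*Step 4: boundedness implies solvability.* Assume now only that $(x_k)$ is bounded. By (4.1), so is $(y_k)$. Apply Fact 2.5(ii) with $r$ exceeding both bounds. Then $(x_k)$ is also the iteration for $\tilde A$. By Steps 1–3 it converges weakly to a zero of $\tilde A$. This limit lies in $B(0;r)$, so it is a zero of $A$.

(ii): Taking $A=0$ and two initial points shows that $(\Pi_n)$ converges, and its limit is nonzero by assumption. Weakly convergent sequences are bounded, so Theorem 3.4(ii) gives (B). By Lemmas 2.3(iii) and 2.1(iii), both $(\phi_k/\Pi_{k+1})$ and $(g_k/\Pi_{k+1})$ lie in $\mathcal E$.

In particular, $\sum\phi_k^2<\infty$. Since $\Pi_{k+1}-\Pi_k=-\phi_k\Pi_k$, we obtain $(\Pi_{k+1})\in\mathcal D$. Lemma 2.1(ii) now gives (W). ∎

**Example 4.2.** Let $p>0$ and $0<q\le1$, and put $h_0:=0$ and $h_k:=k^{-p}\sin(k^q)$ for $k\ge1$. Then
$$h\in\mathcal E\iff p>1\ \text{ or }\ p+q>\tfrac32.$$

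*Proof.* The case $p>1$ is clear. In general, put $\omega_k:=(k+1)^q-k^q$, $b_k:=k^{-p}/(e^{i\omega_k}-1)$ and $s_k:=b_ke^{ik^q}$. Then
$$k^{-p}e^{ik^q}=s_{k+1}-s_k-(b_{k+1}-b_k)e^{i(k+1)^q},$$
with $b_k=O(k^{1-p-q})$ and $b_{k+1}-b_k=O(k^{-p-q})$. So $\sum h_k$ converges if $p+q>1$, and $h\in\mathcal E$ if $p+q>3/2$.

Suppose that $p\le1$ and $p+q\le3/2$. The sequence $w_k:=k^{p-1}\sin(k^q)/\log k$, for $k\ge2$, is bounded and has increments $O(k^{p+q-2}/\log k)$. So it lies in $\mathcal D$. The computation above, with the phase doubled, shows that $\sum k^{-1}\cos(2k^q)$ converges. By Abel's test,
$$\sum_{k\ge2}w_kh_k=\sum_{k\ge2}\frac{1-\cos(2k^q)}{2k\log k}=\infty.$$
Lemma 2.1(i) and (ii) give $h\notin\mathcal E$. ∎

Thus, for $u\ne0$, adding $k^{-2/3}\sin(k)\,u$ to the $k$th proximal step is harmless. Adding $k^{-1}\sin(\sqrt k)\,u$ can make the iterates unbounded, although these terms decay faster and their series converges.

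**Remark 4.3.**

1. With $\alpha_k=\beta_k=0$ and $\gamma_k=\delta_k=1$, Theorem 4.1 gives the characterization stated in the abstract. With $e_k\equiv0$, $u\ne0$ and $\Pi_n\not\to0$, it says that $(\alpha_k)$ and $(1-\beta_k-\gamma_k)$ are admissible exactly when both lie in $\mathcal E$.
2. Cases (i)–(iii) of [11, Theorem 4.1] force $\sigma_k\to1$ and $0<\liminf\gamma_k\le\limsup\gamma_k<2$. After finitely many steps are discarded, they follow from Theorem 4.1(i), as does the weak convergence in [6, Theorem 3] and [12, Theorem 1]. Case (iv) of [11, Theorem 4.1] lets $\gamma_k$ approach $0$ or $2$, and is covered only when (U) holds.

### Strong convergence

When $\Pi_n\to0$, we compare (1.1) with the error-free anchored iteration
$$\bar x_{k+1}=\phi_ku+\sigma_kT_k\bar x_k,\qquad\bar x_0=x_0.$$
Put $\hat g:=g-\phi u$.

**Theorem 4.4.** Suppose that $\Pi_n\to0$.

(i) If $N_n(\hat g)\to0$, then $x_n-\bar x_n\to0$ for every $A$ and all positive stepsizes. In particular, $x_n\to P_{\operatorname{zer}A}u$ whenever $\bar x_n\to P_{\operatorname{zer}A}u$.

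(ii) Let $\dim\mathcal H\ge2$ and let $g$ have finite rank. If $x_n-\bar x_n\to0$ for every $A$ with a zero and all stepsizes with $\sum c_k^2=\infty$, then $N_n(\hat g)\to0$.

(iii) Suppose that (U) holds, that $0<\sigma_k\le1$, and that $\hat g_k=a_k+s_{k+1}-s_k$, where
$$\|a_k\|+\|s_k\|^2\le\eta_k\phi_k+\zeta_k,\qquad\eta_k\to0,\qquad\textstyle\sum|\zeta_k|<\infty.$$
Then $N_n(\hat g)\to0$.

*Proof.* (i): Apply Proposition 3.1.

(ii): Suppose that $N_n(\hat g)\not\to0$. Then some coordinate $h_k=\langle\hat g_k,v\rangle$, with $\|v\|=1$, has $\limsup N_n(h)>0$. Since $\Pi_n\to0$, we can choose $(n_j)$ so that the left side of (3.5), with $\hat g$ in place of $g$, stays above a positive constant. For linear $A$, the difference $x_n-\bar x_n$ is the iteration started at $0$ with forcing $\hat g$. The construction in Case 1 of Proposition 3.3 therefore gives $\inf_{j\ge1}\|x_{n_j}-\bar x_{n_j}\|>0$.

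(iii): For $k<n$, put $t_k:=\Pi_n/\Pi_{k+1}\in\left]0,1\right]$. Then $\sum_{k<n}t_k\phi_k=1-\Pi_n\le1$, and $t_k\to0$ as $n\to\infty$ for each fixed $k$. Hence
$$S_n:=\sum_{k<n}t_k\big(\|a_k\|+\|s_k\|^2\big)\to0.$$
For $w\in W_{0,n}$, the relation $t_{k-1}=\sigma_kt_k$ gives
$$\|t_kw_k-t_{k-1}w_{k-1}\|\le t_k\big(\|w_k-w_{k-1}\|+\phi_k\big).$$
Apply (2.1) to $(t_kw_k)$, then the Cauchy–Schwarz inequality and Lemma 2.3(iii). This yields
$$N_n(\hat g)\le S_n+\|s_n\|+t_0\|s_0\|+(1+\varepsilon^{-1})\sqrt{S_n}\to0.\qquad∎$$

**Example 4.5.** Let $\operatorname{zer}A\ne\varnothing$ and $v\ne0$. Take $\alpha_k=(k+2)^{-1/2}$, $\beta_k=0$, $\gamma_k=1-\alpha_k$, $\delta_k=c_k=1$, and $e_k=(-1)^k(k+1)^{-1/3}v$. The error-free iteration converges strongly to $P_{\operatorname{zer}A}u$ by [11, Theorem 4.4(ii)]. Our Theorem 4.4(iii) applies with $s_k=-e_k/2$ and $a_k=(e_k+e_{k+1})/2$. Hence $x_k\to P_{\operatorname{zer}A}u$.

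**Remark 4.6.**

1. In Example 4.5, $\sum\|e_k\|^2=\infty$ and $\|e_k\|/\alpha_k\to\infty$. So the error conditions of [2, 11, 15] all fail.
2. The necessity statements concern guarantees over a family of stepsizes. For one fixed stepsize sequence, or for $\inf c_k>0$ in finite dimensions, we claim only sufficiency in Theorems 3.4, 4.1 and 4.4.
3. The restriction $\dim\mathcal H\ge2$ is needed. If $\mathcal H=\mathbb R$ and $\sigma_k=\lambda_k=1$, the maps $L_k$ in Proposition 3.1 are numbers in $[0,1]$, so $(w_k)$ is monotone. By (2.1), bounded partial sums of $g$ then suffice for boundedness when $\operatorname{zer}A\ne\varnothing$.
4. We have not decided whether (B) and (W) remain necessary for errors of infinite rank.
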